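\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\bD}{\bar\Delta}
\newcommand{\hmu}{\hat\mu}
\newcommand{\hk}{\hat k}
\newcommand{\Rel}{\textup{\texttt{Relabel}}}
\newcommand{\MRel}{\textup{\texttt{M-Relabel}}}
\newcommand{\CRel}{\textup{\texttt{C-Relabel}}}
\newcommand{\PDM}{\textup{\texttt{PD-MTB}}}

\title{A Counting Proof of the Problem Dependent Rates\\ for Structured Thresholding Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the fixed budget \emph{Thresholding Bandit problem} when the sequence of means is (i) monotone or (ii) concave. Cheshire, M\'enard and Carpentier showed that in both cases the optimal probability of error is exponentially small in $T\Delta_{\min}^2/\sigma^2$. Their proof analyses two random walks on binary trees. We obtain both upper bounds, with better constants and with parameter free strategies, from one counting lemma and a union bound. The lemma concerns a search that repeatedly bisects a sign change among its latest answers. Each wrong answer can waste only one round of this search, so the proof needs no tree, backtracking, weights or drift analysis. We also give short proofs of the lower bounds, and correct the class of problems in the concave one.
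\end{abstract}

\section{Introduction}

In the Thresholding Bandit Problem (\textit{TBP}) a learner draws $T$ samples, one at a time, from $K$ unknown $\sigma^2$-sub-Gaussian distributions called arms. It must then say which of the means $\mu_1,\dots,\mu_K$ reach a threshold $\tau$. We are concerned with the \emph{problem dependent regime}, in which the probability of misclassifying some arm is bounded in terms of the gaps $\Delta_k=|\mu_k-\tau|$. \citet{CMC21} determined the optimal rate under two shape constraints. Our purpose is to prove their result more simply.

\paragraph{Unstructured case, \textit{TBP}.}
With no constraint the problem goes back to \citet{Chen14}. For large budgets the optimal error exponent is of order $T/(\sigma^2\sum_k\Delta_k^{-2})$ \citep{LGC16}, so every arm adds to the difficulty.

\paragraph{Monotone constraint, \textit{MTBP}.}
Non-decreasing means were considered by \citet{GMR17} at fixed confidence. At fixed budget, \citet{CMC21} proved that only the smallest gap matters. For $T>36\log K$ their parameter free strategy errs with probability at most
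\begin{equation}\label{eq:oldm}
\exp\Big(-\frac{T\Delta_{\min}^2}{48\sigma^2}+12\log K\Big).
\end{equation}
Following \citet{FRPU94}, they let a walk descend and backtrack on a binary tree whose leaves are extended by infinite chains. They define a signed distance to the correct leaf, bound its drift case by case, and control the number of bad steps through an exponential moment.

We use a different search. Label each tested arm by its latest answer, find two consecutive labelled arms with labels $(-,+)$, and test both of them and their midpoint. If the interval between them contains the true crossing, it is halved, and this progress is never undone. If it does not, a wrong answer is overwritten, and each wrong answer can be overwritten only once. These two observations replace the analysis of the walk.

\paragraph{Concave constraint, \textit{CTBP}.}
For concave means and $T>108\log K$, the guarantee of \citet{CMC21} is
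\begin{equation}\label{eq:oldc}
3\exp\Big(-\frac{T\Delta_{\min}^2}{576\sigma^2}+12\log K\Big).
\end{equation}
They first locate an arm above the threshold with a second walk, which has its own analysis, and then solve two monotone problems. We remove this first stage. If $a$ is the first arm above the threshold and $k<K$, then
\[
k\ge a\quad\Longleftrightarrow\quad \mu_k\ge\min(\tau,\mu_{k+1}).
\]
The same search therefore finds $a$ directly, and by symmetry it finds the last arm above the threshold.

\paragraph{Organisation of the paper.}
Section~\ref{sec:setting} fixes notation and Section~\ref{sec:rates} states the bounds. Section~\ref{sec:alg} gives the strategies and Section~\ref{sec:disc} compares the proofs. Earlier ideas are credited in Appendix~\ref{app:related}. Appendices~\ref{app:mon} and~\ref{app:con} prove the four theorems. Appendix~\ref{app:extra} contains complements on which those proofs do not rely.

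\section{Setting}\label{sec:setting}

\paragraph{Problem formulation.}
A problem $\nu$ consists of $K\ge3$ distributions $\nu_k$ with means $\mu_k$, such that $\EE_{X\sim\nu_k}e^{s(X-\mu_k)}\le e^{\sigma^2s^2/2}$ for all real $s$. Here $\sigma>0$. Arm $k$ is \emph{above the threshold} if $\mu_k\ge\tau$. We write $\Delta_{\min}=\min_k\Delta_k$, and $\log$ is the natural logarithm.

We use a single concentration fact, the usual sub-Gaussian tail bound. Let $\hmu_k$ be the average of $m$ fresh samples of arm $k$, and let $\varepsilon\ge0$. Conditionally on the past,
\begin{equation}\label{eq:tail}
\PP(\hmu_k-\mu_k\ge\varepsilon)\le e^{-m\varepsilon^2/(2\sigma^2)},\qquad
\PP(\hmu_k-\mu_k\le-\varepsilon)\le e^{-m\varepsilon^2/(2\sigma^2)}.
\end{equation}

\paragraph{Monotone case \textit{MTBP}.}
Let $\cB_m$ be the set of problems with $\mu_1\le\dots\le\mu_K$. For $\bD\in(0,\infty)^K$, let $\cB_m^{\bD}$ be the set of those with $\Delta_k=\bD_k$ for all $k$.

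\paragraph{Concave case \textit{CTBP}.}
Let $\cB_c$ be the set of problems with $\mu_{k-1}+\mu_{k+1}\le2\mu_k$ for $1<k<K$. Let $\cB_c^{\bD}$ be the set of those with $\bD_k/3\le\Delta_k\le3\bD_k$ for all $k$.

\paragraph{Strategy.}
A strategy $\pi$ chooses each of at most $T$ pulls as a function of the earlier observations, and then outputs a set of arms. Its probability of error $e_T^{\nu,\pi}$ is the probability that this set differs from $\{k:\mu_k\ge\tau\}$. It is \emph{parameter free} if it is given only $K$, $T$ and $\tau$. For a class $\cB$ we put $e_T^*(\cB)=\inf_\pi\sup_{\nu\in\cB}e_T^{\nu,\pi}$.

\section{Minimax rates}\label{sec:rates}

\subsection{Problem dependent monotone setting}

\begin{theorem}\label{thm:ml}
Let $\bD\in(0,\infty)^K$ be the gap vector of a problem in $\cB_m$. Then
\[
e_T^*(\cB_m^{\bD})\ge\frac14\exp\Big(-\frac{T\bD_{\min}^2}{\sigma^2}\Big).
\]
\end{theorem}

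\begin{theorem}\label{thm:mu}
Let $T\ge26\log K$. On every $\nu\in\cB_m$, the parameter free strategy \MRel{} satisfies
\[
e_T^{\nu,\MRel}\le\exp\Big(-\frac{T\Delta_{\min}^2}{36\sigma^2}+10\log K\Big).
\]
\end{theorem}

This improves both constants in \eqref{eq:oldm}, as well as the condition on $T$. Like the original, the proof uses only that the arms above the threshold form a final segment of $\{1,\dots,K\}$.

\subsection{Problem dependent concave setting}

\begin{theorem}\label{thm:cl}
Let $\bD\in(0,\infty)^K$ be the gap vector of a problem in $\cB_c$ that has an arm above the threshold. Then
\[
e_T^*(\cB_c^{\bD})\ge\frac14\exp\Big(-\frac{4T\bD_{\min}^2}{9\sigma^2}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:cu}
Let $T\ge107\log K$. On every $\nu\in\cB_c$, the parameter free strategy \CRel{} satisfies
\[
e_T^{\nu,\CRel}\le3\exp\Big(-\frac{T\Delta_{\min}^2}{148\sigma^2}+12\log K\Big).
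\]
\end{theorem}

This improves \eqref{eq:oldc}. Together, the four theorems give $-\log e_T^*\asymp T\bD_{\min}^2/\sigma^2$ on both local classes whenever $T\ge C(1+\sigma^2/\bD_{\min}^2)\log K$, for a universal constant $C$.

\begin{remark}\label{rem:class}
\citet{CMC21} state the concave lower bound with $9$ in place of $4/9$, and for gaps in $[\bD_k/2,3\bD_k/2]$. The lemma behind their proof only asserts gaps in $[\bD_k/10,3\bD_k]$. Our class lies inside this wider one, so Theorem~\ref{thm:cl} implies the bound for it. For the narrower window the statement is false, as we show in Appendix~\ref{app:counter}.
\end{remark}

\section{Optimal algorithms in the problem dependent regime}\label{sec:alg}

A \emph{test} is a procedure that takes an index $k\in\{1,\dots,K\}$ and returns $+$ or $-$. By convention, a test at $0$ returns $-$ and a test at $K+1$ returns $+$, at no cost. Set
\begin{equation}\label{eq:d}
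d=\lceil\log_2(K+1)\rceil,\qquad\text{so that}\qquad K+1\le2^d\le2K\le K^2 .
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm} \Rel

\smallskip
Give $0$ the label $-$ and $K+1$ the label $+$. The other indices start unlabelled.

For $t=1,\dots,3d$:
\begin{enumerate}
\item Let $r_t$ be the first index labelled $+$, and let $l_t$ be the last labelled index before it.
\item Test $l_t$, $\lfloor(l_t+r_t)/2\rfloor$ and $r_t$ in turn. Each outcome becomes the label of its index, overwriting any earlier label.
\end{enumerate}
Return $\hk$, the $d$-th smallest of $r_1,\dots,r_{3d}$, counted with multiplicity.
\end{minipage}}
\end{center}

The labels of $0$ and $K+1$ never change. Hence $r_t$ and $l_t$ exist, and $l_t$ has label $-$ when it is chosen. The algorithm makes $9d$ tests.

\subsection{Monotone case \textit{MTBP}}

\paragraph{\MRel{} algorithm.}
Let $m=\lfloor T/(9d)\rfloor$. To test $k$, draw $m$ fresh samples of arm $k$ and return $+$ if and only if $\hmu_k\ge\tau$. Run \Rel{} and output the arms $k\ge\hk$.

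\subsection{Concave case \textit{CTBP}}

\paragraph{\CRel{} algorithm.}
Let $m=\lfloor T/(37d)\rfloor$. To test $k<K$, draw $m$ fresh samples of each of the arms $k$ and $k+1$, and return $+$ if and only if
\[
\hmu_k\ge\min(\tau,\hmu_{k+1}).
\]
A test at $K$ returns $+$.
\begin{enumerate}
\item Run \Rel{} and call the result $\hat a$.
\item Run it again with the order of the arms reversed, and write the result as $K+1-\hat b$.
\item If $\hat a\le\hat b$ and the average of $dm$ fresh samples of arm $\hat a$ is at least $\tau$, output $\{\hat a,\dots,\hat b\}$. Otherwise output the empty set.
\end{enumerate}
The three steps use at most $18dm+18dm+dm\le T$ samples.

\section{Discussion}\label{sec:disc}

\subsection{Where the simplification comes from}

A wrong answer can move a walk away from its target, or take weight away from the target in a weighted search. The analyses of such methods must balance the gains from correct answers against the losses from wrong ones. In \Rel{} the partition cut out by the labelled indices is only ever refined, so the bisection loses nothing. Wrong answers survive only as labels, and a label that misleads a round is erased by that round. The proof never needs to ask whether the new answers of a round are correct.

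The concave upper bound then amounts to checking one test. In the concave lower bound, the single formula \eqref{eq:pair} replaces the several constructions of the original proof.

\subsection{Strategies and optimality}

\citet{CMC21} state \eqref{eq:oldm} and \eqref{eq:oldc} for their own algorithms. We prove these guarantees, under the same assumptions, for simpler ones, and the change of algorithm is part of the simplification. For readers interested in their monotone algorithm \PDM{} itself, Appendix~\ref{app:pdm} proves \eqref{eq:oldm} for it by a similar count. We do not reanalyse their gradient walk, since it is no longer needed.

They also ask for a strategy that is optimal both for the probability of error and for the worst case simple regret. In the monotone case our lemma shows that \MRel{} is one; see Appendix~\ref{app:regret}.

\appendix

\section{Related work}\label{app:related}

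\paragraph{Monotone constraint.}
That $O(\log K+L)$ comparisons suffice against $L$ wrong answers is classical \citep{RMKWS80}. Two methods are standard in noisy search. One is the backtracking walk \citep{FRPU94,KK07}, which remains in use in the bandit papers that build on \citet{CMC21}, such as \citet{LP25} and \citet{GT26}. The other maintains weights on the candidates \citep{BZ74}. It has been streamlined by \citet{DTUW19,DLU21}, whose analyses use an amortised argument for the periods in which one candidate holds most of the weight.

Several of our ingredients come from this literature. Checking both endpoints along with the midpoint is due to \citet{FRPU94}. Blocks of order $T/\log K$ samples, and an order statistic of visited arms as output, appear in \citet{CMC20}. Bisecting between oppositely labelled points is familiar in active learning \citep{DNZ15}. Treating adversarial errors first and random errors afterwards is the approach of \citet{DTUW19}. We have not found the overwriting rule or Lemma~\ref{lem:count} in earlier work.

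\paragraph{Concave constraint.}
The slope bound \eqref{eq:slope}, and its use to compare neighbouring arms, are from \citet{CMC21}. What we add is that the slope comparison and the threshold comparison merge into one monotone test.

\paragraph{Lower bounds.}
Lemma~\ref{lem:two} is Le Cam's two point method with the Hellinger affinity \citep[Chapter~2]{Tsy09}. The pair of problems used for Theorem~\ref{thm:ml} is that of \citet{CMC21}.

\section{Proofs relating to the monotone setting}\label{app:mon}

From now on $\Delta$ denotes the smallest gap of the problem given in the statement being proved. The upper bounds are trivial when $\Delta=0$, so we assume $\Delta>0$.

\subsection{Lower bound}

\begin{lemma}\label{lem:two}
Let $\nu,\nu'$ have Gaussian arms of variance $\sigma^2$, with $|\mu_k-\mu_k'|\le\delta$ for all $k$, and different sets of arms above the threshold. Then every strategy $\pi$ satisfies
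\[
\max\big(e_T^{\nu,\pi},e_T^{\nu',\pi}\big)\ge\tfrac14\,e^{-T\delta^2/(4\sigma^2)}.
\]
\end{lemma}

\begin{proof}
We may assume that $\pi$ makes exactly $T$ pulls. Let $f,f'$ be the joint densities of the observations under $\nu,\nu'$. The densities $\varphi_x$ of $\mathcal N(x,\sigma^2)$ satisfy $\int\sqrt{\varphi_x\varphi_{x'}}=e^{-(x-x')^2/(8\sigma^2)}$. Integrating out the observations from the last to the first therefore gives $\int\sqrt{ff'}\ge e^{-T\delta^2/(8\sigma^2)}$. Let $A$ be the event that the output is correct for $\nu$. By Cauchy--Schwarz on $A^c$ and on $A$,
\[
\int\sqrt{ff'}\le\sqrt{\PP_\nu(A^c)}+\sqrt{\PP_{\nu'}(A)}\le2\sqrt{\max\big(e_T^{\nu,\pi},e_T^{\nu',\pi}\big)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ml}]
Take non-decreasing means with gaps $\bD$. The smallest gap is attained at the last arm below the threshold or at the first arm above it. Reflecting that mean about $\tau$ preserves monotonicity and all the gaps. Apply Lemma~\ref{lem:two} with $\delta=2\Delta$.
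\end{proof}

\subsection{Upper bound}

\paragraph{Step 1: Counting rounds.}
Fix any $\theta\in\{1,\dots,K+1\}$. A test is a \emph{false positive} if it returns $+$ at some $k<\theta$, and a \emph{false negative} if it returns $-$ at some $k\ge\theta$. In either case we call it \emph{wrong}.

\begin{lemma}\label{lem:count}
If a run of \Rel{} has fewer than $d$ false positives, then $\hk\ge\theta$. If it has fewer than $d$ false negatives, then $\hk\le\theta$.
\end{lemma}

\begin{proof}
A round with $r_t\ne\theta$ is of one of three kinds.
\begin{enumerate}
\item[(a)] $r_t<\theta$. The label of $r_t$ is the outcome of a false positive, and the round overwrites it.
\item[(b)] $\theta\le l_t$. The label of $l_t$ is the outcome of a false negative, and the round overwrites it.
\item[(c)] $l_t<\theta<r_t$. Consecutive labelled indices cut $\{1,\dots,K+1\}$ into cells $(l,r]$. The round reduces the cell containing $\theta$ from some size $s\ge2$ to size at most $\lceil s/2\rceil$.
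\end{enumerate}
The outcome of a given test is overwritten at most once, since the new label belongs to a new test even when its sign is the same. So there are no more rounds of kind (a) than false positives, and no more of kind (b) than false negatives. The cell containing $\theta$ starts with size $K+1\le2^d$ and never grows, so there are at most $d$ rounds of kind (c).

Under the first hypothesis, fewer than $d$ of the $r_t$ are below $\theta$. Under the second, fewer than $2d$ of them are above $\theta$. Since $\hk$ is the $d$-th smallest of $3d$ values, both claims follow.
\end{proof}

\paragraph{Step 2: A union bound.}
Suppose that each test is wrong with probability at most $p$, conditionally on the past. Number the tests $1,\dots,9d$. By successive conditioning, $d$ tests with prescribed numbers are all wrong with probability at most $p^d$. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:union}
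\PP(\hk\ne\theta)\le\PP(\text{at least $d$ tests are wrong})\le\binom{9d}{d}p^d\le(9e)^dp^d\le K^{10}p^d .
\end{equation}
The last step uses $9e<2^5$ and $2^d\le K^2$.

\begin{proof}[Proof of Theorem~\ref{thm:mu}]
By \eqref{eq:d}, $9d\le18\log_2K\le26\log K\le T$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we get $dm\ge T/18$. Let $\theta$ be the first arm above the threshold, or $K+1$ if there is none. The output is correct if $\hk=\theta$. By \eqref{eq:tail} we may take $p=e^{-m\Delta^2/(2\sigma^2)}$ in \eqref{eq:union}, and then $p^d\le e^{-T\Delta^2/(36\sigma^2)}$.
\end{proof}

\section{Proofs relating to the concave setting}\label{app:con}

Suppose that some arm is above the threshold. By concavity, the arms above it form an interval $\{a,\dots,b\}$. A step across the threshold has size at least $2\Delta$, and the increments of $\mu$ are non-increasing. Hence
\begin{equation}\label{eq:slope}
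\mu_{k+1}-\mu_k\ge2\Delta\quad(1\le k<a),\qquad
\mu_k-\mu_{k+1}\ge2\Delta\quad(b\le k<K).
\end{equation}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:cl}]
Translate so that $\tau=0$, and let $\mu$ be the given concave sequence with gaps $\bD$. Its smallest gap is attained at one of $a-1,a,b,b+1$. Reversing the arms if necessary, assume that it is attained at $i\in\{a-1,a\}$. For $s\in\{i,i+1\}$ define
\begin{equation}\label{eq:pair}
y^s_k=\mu_k+2\Delta-4\Delta\max(s-k,\;0,\;k-b).
\end{equation}
Both sequences are concave, and they differ by at most $4\Delta$ at each arm. We check that $|\mu_k|\le|y_k^s|\le7|\mu_k|$ for every $k$.
\begin{itemize}
\item If $k=i$, then $y^i_i\in\{\Delta,3\Delta\}$ and $y^{i+1}_i\in\{-3\Delta,-\Delta\}$.
\item If $i<k\le b$, then $\mu_k\ge\Delta$ and $y^s_k=\mu_k+2\Delta$.
\item Otherwise $k$ is at some distance $j\ge1$ from $\{a,\dots,b\}$, and $\mu_k\le-(2j-1)\Delta$ by \eqref{eq:slope}. The maximum in \eqref{eq:pair} lies in $[1,j+1]$. Thus $0\le\mu_k-y^s_k\le(4j+2)\Delta\le6|\mu_k|$.
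\end{itemize}
The Gaussian problems with means $y^i/3$ and $y^{i+1}/3$ therefore belong to $\cB_c^{\bD}$, and they disagree on arm $i$. Apply Lemma~\ref{lem:two} with $\delta=4\Delta/3$.
\end{proof}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:cu}]
By \eqref{eq:d}, $37d\le74\log_2K\le107\log K\le T$, so $dm\ge T/74$. Put $q=e^{-m\Delta^2/(2\sigma^2)}$. Then $q^d\le e^{-T\Delta^2/(148\sigma^2)}$. By \eqref{eq:tail}, step 3 of \CRel{} misjudges arm $\hat a$ with probability at most $q^d$. If no arm is above the threshold, this is the only possible source of error.

Otherwise take $\theta=a$. A test at $K$ is never wrong. A wrong test at $k<K$ requires
\begin{itemize}
\item $\hmu_k\ge\tau$ or $\hmu_k\ge\hmu_{k+1}$, if $k<a$;
\item $\hmu_k<\tau$, if $a\le k\le b$;
\item $\hmu_k<\hmu_{k+1}$, if $k>b$.
\end{itemize}
By \eqref{eq:slope} and the definition of $\Delta$, the first case forces $\hmu_k-\mu_k\ge\Delta$ or $\hmu_{k+1}-\mu_{k+1}\le-\Delta$. The other two force $\hmu_k-\mu_k\le-\Delta$ or $\hmu_{k+1}-\mu_{k+1}\ge\Delta$. So \eqref{eq:union} applies with $p=2q$, and
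\[
\PP(\hat a\ne a)\le K^{10}2^dq^d\le K^{12}q^d .
\]
The reversed problem is also concave, so the same bound holds for $\PP(\hat b\ne b)$. The probability of error is at most $(2K^{12}+1)q^d\le3K^{12}q^d$.
\end{proof}

\section{Complements}\label{app:extra}

\subsection{The original monotone algorithm}\label{app:pdm}

We describe \PDM{} through the path from the root to its current node, viewed as a stack of intervals. Let $n=\lceil6\log K\rceil$ and $m=\lfloor T/(3n)\rfloor$, and set $\hmu_0=-\infty$ and $\hmu_{K+1}=+\infty$. The stack starts with $(0,K+1]$.

In each of $n$ rounds, with $(l,r]$ on top, the algorithm samples $l$, $r$ and their midpoint $m$ times each. If $\tau\notin[\hmu_l,\hmu_r]$, it pops the top interval. Otherwise it pushes the half indicated by the midpoint, or a copy of $(l,r]$ if $r=l+1$. The initial interval is never popped. The final estimate $\hk$ is the right end of the top interval.

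\begin{proposition}
For $\nu\in\cB_m$ and $T\ge21\log K$, we have $e_T^{\nu,\PDM}\le K^{10}e^{-T\Delta^2/(32\sigma^2)}$.
\end{proposition}

The proof cancels opposite answers in pairs, a device also used by \citet{DTUW19}.

\begin{proof}
Let $\theta$ be as in the proof of Theorem~\ref{thm:mu}. Call a round \emph{faulty} if one of its sample means is not strictly on the correct side of $\tau$. This has conditional probability at most $3p$, where $p=e^{-m\Delta^2/(2\sigma^2)}$. Any other round can only push an interval that contains $\theta$, or pop one that does not. Pair each pop with the push it undoes. Every pair then contains a faulty round.

The unpaired rounds pushed the intervals at heights $1,2,\dots$ of the final stack. Those at height greater than $\log_2K$ equal $\{\hk\}$. So if $\hk\ne\theta$, all but at most $\log_2K\le n/4$ of the unpaired rounds are faulty. In total at least $\ell=\lceil3n/8\rceil$ rounds are then faulty. As in \eqref{eq:union}, this has probability at most $\binom n\ell3^\ell p^\ell\le4^np^{3n/8}$. Finally, $n\le7\log K$ gives $4^n\le K^{10}$ and $nm\ge T/6$.
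\end{proof}

\subsection{Simple regret}\label{app:regret}

Let $R$ be the largest gap of a misclassified arm, with $R=0$ if there is none.

\begin{proposition}
For $\nu\in\cB_m$ and $T\ge26\log K$, \MRel{} satisfies $\EE R\le20\sigma\sqrt{\log(K)/T}$.
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$. Let $u$ be the first arm with mean at least $\tau-\varepsilon$, and $v$ the first with mean greater than $\tau+\varepsilon$. Each is $K+1$ if no such arm exists. Now call a test wrong if it is a false positive for $\theta=u$ or a false negative for $\theta=v$. This has conditional probability at most $e^{-m\varepsilon^2/(2\sigma^2)}$.

With fewer than $d$ wrong tests, Lemma~\ref{lem:count} gives $u\le\hk\le v$, and so $R\le\varepsilon$. The union bound in \eqref{eq:union} yields $\PP(R>\varepsilon)\le\min\big(1,K^{10}e^{-T\varepsilon^2/(36\sigma^2)}\big)$. Integrating, $\EE R^2\le36\sigma^2(10\log K+1)/T\le400\sigma^2\log(K)/T$.
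\end{proof}

The order $\sqrt{\log(K)/T}$ is the minimax rate found by \citet{CMC20}.

\subsection{The narrower concave class}\label{app:counter}

We justify the last claim of Remark~\ref{rem:class}. Take $\tau=0$ and the concave sequence
\[
\mu=(-3,\,2,\,7,\,12,\,17,\,12,\,7,\,2,\,-3,\,-8).
\]
Let $x$ be concave with $|\mu_k|/2\le|x_k|\le3|\mu_k|/2$ for $k\le9$. Since $x_2,x_8\ge-3$, concavity gives $x_3,\dots,x_7\ge-3$. These five values have modulus at least $3.5$, so they are positive.

If $x_2<0$, then $x_1\le2x_2-x_3\le-5.5$, which contradicts $|x_1|\le4.5$. If $x_1>0$, then $x_5\le4x_2-3x_1\le7.5$, which contradicts $x_5\ge8.5$. Hence $x_1<0<x_2$. By symmetry $x_9<0<x_8$, and then $x_{10}<0$ by concavity.

Every problem in this class thus has exactly the arms $2,\dots,8$ above the threshold. The minimax probability of error over the class is zero, so no positive lower bound holds for it.

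\end{document}
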